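# COMMON FIXED POINTS OF NONEXPANSIVE MAPPINGS AT BOUNDED COST AND FINITE PRECISION: A GEOMETRIC CRITERION AND SUPERREFLEXIVITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the closed convex subsets of Banach spaces on which a deterministic method can find an approximate common fixed point of two nonexpansive mappings from a bounded number of finite-precision evaluations, given a bound on the norm of some common fixed point. The condition is that intersections of two balls with separated centers can be covered, uniformly, by finitely many smaller balls. It requires neither strict convexity nor smoothness. When it holds, one method converges strongly, with a priori residual bounds, for every countable family having a common fixed point. When it fails, no deterministic method converges weakly for all consistent pairs on an ultrapower of the set, even with exact evaluations. A Banach space satisfying the condition is superreflexive, and every superreflexive space satisfies it after renorming. We also characterize the spaces in which cost and precision can be chosen uniformly over all closed convex subsets. In infinite dimensional $L_r$, $1<r<\infty$, the optimal such cost has order $\varepsilon^{-\max\{r,2\}}$.

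**Keywords.** Common fixed point; Nonexpansive mapping; Oracle complexity; Strong convergence; Superreflexive space; $W$-mapping.

## 1. Introduction

Let $X$ be a real Banach space and let $C$ be a nonempty closed convex subset of $X$. A mapping $T:C\to C$ is nonexpansive if $\|Tx-Ty\|\le\|x-y\|$ for all $x,y\in C$. We write $F(T)$ for its fixed point set and call $\|x-Tx\|$ its residual at $x$. For a finite or countable family $\{T_i\}$ of such mappings, put $\Gamma=\bigcap_iF(T_i)$. The family is *consistent* if $\Gamma\ne\emptyset$.

The usual way to approximate a point of $\Gamma$ is to replace the family by one mapping. In 1973, Bruck [3] did this with convex combinations in strictly convex spaces. In 2001, Shimoji and Takahashi [20] considered, for $0<\lambda_i\le\bar\lambda<1$,

$$U_{n,n+1}=I,\qquad U_{n,k}=\lambda_kT_kU_{n,k+1}+(1-\lambda_k)I,\qquad W_n=U_{n,1},\qquad Wx=\lim_{n\to\infty}W_nx. \tag{1.1}$$

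They proved that $F(W)=\Gamma$ for consistent families in strictly convex spaces. They also obtained strong convergence of a Halpern-type iteration in uniformly convex spaces with a uniformly Gâteaux differentiable norm; see also [1]. In 2005, Suzuki [22] treated arbitrary Banach spaces, for commuting mappings on a compact set.

In 2022, Cheng [5] combined (1.1) with the viscosity method of Moudafi [14] and Suzuki [23]. In a Hilbert space, the explicit algorithm of [5] is

$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+((1-\beta_n)I-\alpha_nA)W_nJ^B_{\rho_n}(I-\rho_nM)J^G_{\eta_n}x_n.$$

Here $f$ is a Meir-Keeler contraction, $A$ is strongly positive, $M$ is inverse-strongly monotone, and $J^B,J^G$ are resolvents of maximal monotone operators. Under conditions on the parameters, the iterates converge strongly to a point of $\Gamma\cap(M+B)^{-1}0\cap G^{-1}0$ if this set is nonempty. The proof rests on the identity $F(W)=\Gamma$, which is recalled in [5, Lemma 2.10] for strictly convex Banach spaces.

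For a single mapping, no geometric assumption is needed to make the residual small. In every normed space, $O(1/\varepsilon)$ evaluations give residual $\varepsilon$ [6, 19]; see [13, 24] for recent upper and lower bounds. For noncommuting families, a priori bounds are known under uniform convexity [12].

Without strict convexity, $\Gamma$ need not even be connected. In $\mathbb R^2$ with the $\ell_1$ norm, let $\gamma_1,\gamma_2$ be the two unit speed paths from $(0,0)$ to $(1,1)$ along the sides of the unit square. The mappings $T_ix=\gamma_i(\min\{\|x\|,2\})$ are nonexpansive and have exactly two common fixed points.

This raises the question of how much geometry the common fixed point problem itself requires, whatever algorithm is used. We answer it for deterministic methods with a priori guarantees.

1. Theorem 3.4 shows that bounded cost at finite precision is attainable on $C$ exactly when $C$ has a covering property (L). In that case, there is also a strongly convergent method for all consistent countable families.
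2. Theorem 3.6 shows that in a space which is not superreflexive, even the relative accuracy $1/32$ cannot be guaranteed in this way for two mappings.
3. Theorem 3.8 characterizes the spaces in which the bounds hold uniformly over all closed convex subsets, and Theorem 4.4 gives the optimal order of these bounds in $L_r$.

For example, if $H$ is an infinite dimensional Hilbert space, then $H\times H$ has property (L) under the sum norm and fails it under the maximum norm. The reduction to $W$ is uniformly stable only in uniformly convex spaces (Proposition 4.5), so it covers neither case.

Several tools are borrowed. The lower bounds are resisting oracle arguments in the sense of Nemirovski and Yudin [15]. The convergence proof uses Edelstein's asymptotic centers [8] and the finite injury technique of computability theory; for computability of fixed points in uniformly convex spaces, see Neumann [16]. Theorem 3.6 uses the bases of Brunel and Sucheston [4]. Sign patterns on blocks of such bases were used by Ostrovskii and Randrianantoanina [17] to embed diamond graphs. A link between algorithmic guarantees and uniformly convex renormings is also known in online learning [21].

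Section 2 fixes the model and collects known results. Section 3 contains the characterizations. Section 4 applies them to product spaces, zeros of accretive operators, optimal costs, and $W$-mappings. Section 5 gives examples.

## 2. Preliminaries

All convex sets below are nonempty. We write $B(x,r)$ for a closed ball, $\operatorname{co}$ for the convex hull, and $\delta_X$ for the modulus of convexity of $X$.

**Definition 2.1.** An *evaluation* of $T_i$ at $z\in C$ with *precision* $\delta\ge0$ returns an arbitrary $y\in C$ with $\|y-T_iz\|\le\delta$. It is *exact* if $\delta=0$.

A *method* on $C$ is a deterministic rule, defined for all possible answers, which selects evaluations and outputs in $C$ from the answers already received. It may depend on $C$ and on the norm in any way, and only evaluations are counted. Its guarantees must hold for all admissible answers.

An *$(\varepsilon,R)$-method* of cost $N\in\mathbb N$ and precision $\delta>0$ makes at most $N$ evaluations of precision $\delta$. It outputs a point $x$ with $\max_{i=1,2}\|x-T_ix\|\le\varepsilon$ whenever $T_1,T_2:C\to C$ are nonexpansive and have a common fixed point of norm at most $R$.

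The designer of a method may take $\delta$ as small as desired.

**Definition 2.2.** The set $C$ has *property (L)* if, for all $\varepsilon,R>0$, there is $k=k(\varepsilon,R)\in\mathbb N$ with the following property. For any $a,b\in C\cap B(0,R)$ with $\|a-b\|\ge\varepsilon$, there is a set $Z\subset C$ of at most $k$ points such that

$$\operatorname{dist}(p,Z)\le\max\{\|p-a\|,\|p-b\|\}-\frac1k,\qquad\forall p\in C\cap B(0,R). \tag{2.1}$$

Thus the part of each lens $B(a,r)\cap B(b,r)$ lying in $C\cap B(0,R)$ is covered by $k$ balls of radius $r-1/k$ centered in $C$.

The maximum in (2.1) lies in $[\varepsilon/2,2R]$. If $X$ is uniformly convex, the midpoint $(a+b)/2$ improves on it by at least $\frac\varepsilon2\delta_X(\frac{\varepsilon}{2R})$. If $X$ is finite dimensional, an $\varepsilon/4$-net of $C\cap B(0,R)$ improves on it by at least $\varepsilon/4$. In both cases, every closed convex subset of $X$ has property (L).

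**Definition 2.3.** The space $X$ has *property (U)* if, for each $\varepsilon>0$, there is $n=n(\varepsilon)\in\mathbb N$ such that $\|v\|\ge\varepsilon$ and $\|p_j\pm v\|\le1$ for $j=1,\dots,n$ imply

$$\operatorname{dist}\big(p_j,\operatorname{co}\{0,p_1,\dots,p_{j-1}\}\big)\le1-\frac1n\quad\text{for some }j\le n.$$

Uniform convexity is the case in which $j=1$ always works.

A space $Y$ is *finitely representable* in $X$ if, for each finite dimensional subspace $Y_0\subset Y$ and each $\gamma>0$, there is a linear $J:Y_0\to X$ with $\|y\|\le\|Jy\|\le(1+\gamma)\|y\|$. This relation is transitive. The space $X$ is *superreflexive* if every Banach space finitely representable in it is reflexive.

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $X_{\mathcal U}$ consists of the classes of bounded sequences in $X$, normed by $\lim_{\mathcal U}\|x_n\|$. It is a Banach space finitely representable in $X$. The classes of bounded sequences in $C$ form a closed convex set $C_{\mathcal U}$; see [10].

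**Lemma 2.4.** ([4]; see also [17]) *If $X$ is not superreflexive, then some Banach space finitely representable in $X$ has a basis $\{e_i\}$ such that the norm of every finite sum $\sum t_ie_i$*

*(i) is unchanged when $\{e_i\}$ is replaced by a subsequence;*

*(ii) does not increase when $(t_i,t_{i+1})$ is replaced by $(t_i+t_{i+1},0)$;*

*(iii) is unchanged by this replacement if $t_it_{i+1}\ge0$.*

**Lemma 2.5.** [11] *If a Banach space contains an isomorphic copy of $c_0$, then it contains a $(1+\gamma)$-isomorphic copy of $c_0$ for every $\gamma>0$.*

**Lemma 2.6.** [9, 18] *Every superreflexive space has an equivalent norm whose modulus of convexity is at least $ct^q$, for some $c>0$ and $2\le q<\infty$.*

The next estimate is standard.

**Lemma 2.7.** *Let $y_1,\dots,y_n,z\in X$, and suppose that $\|\sum t_iy_i\|\le\sigma$ whenever $\sum t_i^2\le1$. If $s$ is uniformly distributed on $\{-1,1\}^n$, then $g(s)=\|\sum s_iy_i-z\|$ has variance at most $2\sigma^2$.*

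*Proof.* Let $s^{(i)}$ be $s$ with its $i$th sign reversed. The Poincaré inequality on the cube gives $\operatorname{Var}g\le\frac12\mathbb E\sum_i(g(s)-g(s^{(i)}))_+^2$. Let $f$ be a functional of norm at most one with $f(\sum s_iy_i-z)=g(s)$. Then $g(s)-g(s^{(i)})\le2|f(y_i)|$ and $\sum f(y_i)^2\le\sigma^2$. □

## 3. Main Results

**Lemma 3.1.** *For $p,c\in C$, there is a nonexpansive $S_{p,c}:C\to C$ which fixes $p$ and satisfies*

$$\|S_{p,c}z-c\|=(\|p-c\|-\|p-z\|)_+,\qquad\forall z\in C.$$

*Proof.* If $c=p$, take the constant mapping. Otherwise put

$$S_{p,c}z=p+\min\{\|z-p\|,\|c-p\|\}\frac{c-p}{\|c-p\|}.$$

Its values lie in the segment $[p,c]$, and the stated properties follow directly. □

**Lemma 3.2.** *Let $C$ have property (L), and let $\varepsilon,R>0$ and $m\in\mathbb N$. There are $N\in\mathbb N$ and $\delta>0$, depending only on $\varepsilon$, $R$, $m$ and $k(\varepsilon/2,R)$, and a search procedure with the following properties.*

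*Its input is a pair $x\in C$, $r>0$ with $\|x\|+2r+1\le R$. It makes at most $N$ evaluations, with precision $\delta$, of nonexpansive mappings $T_1,\dots,T_m:C\to C$. It either fails or returns $z\in C\cap B(x,2r)$ with $\max_{i\le m}\|z-T_iz\|\le\varepsilon$. It does not fail if $T_1,\dots,T_m$ have a common fixed point in $B(x,r)$.*

*Proof.* Put $k=k(\varepsilon/2,R)$, $\delta=\min\{\varepsilon/2,1/(2k)\}$, and $G_0=\{x\}$. Given a finite set $G_j\subset C\cap B(x,2r)$, treat each $z\in G_j$ as follows.

Evaluate $T_1,\dots,T_m$ at $z$. If all answers lie within $\varepsilon/2$ of $z$, return $z$. Otherwise choose an answer $y$ with $\|y-z\|>\varepsilon/2$. If $\|y\|\le R$, take the set $Z$ of Definition 2.2 for the pair $z,y$, and put the points of $Z\cap B(x,2r)$ into $G_{j+1}$.

The procedure fails if nothing is returned for $j\le\lceil2kR\rceil$. Since $|G_j|\le k^j$, the cost is bounded as claimed. A returned point has residuals at most $\varepsilon/2+\delta\le\varepsilon$.

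Suppose that $p\in B(x,r)$ is a common fixed point and that the procedure fails. We show by induction that some $z\in G_j$ satisfies $\|z-p\|\le r-j/(2k)$. This holds for $j=0$. For such a $z$, the chosen answer satisfies $\|y-p\|\le\|z-p\|+\delta$, so $\|y\|\le R$. By (2.1), some $z'\in Z$ satisfies

$$\|z'-p\|\le\|z-p\|+\delta-\frac1k\le r-\frac{j+1}{2k}.$$

Then $z'\in B(x,2r)$, and hence $z'\in G_{j+1}$. For $j=\lceil2kR\rceil$, the bound is negative, a contradiction. □

When $C$ has property (L), fix for each $l\in\mathbb N$ and $a,b\in C$ a set $Z_l(a,b)$ as in Definition 2.2, with $\varepsilon=1/l$ and $R=l$. Put $Z_l(a,b)=\emptyset$ if $a,b$ do not meet the conditions of that definition.

**Lemma 3.3.** *Let $C$ have property (L), and let $T_i:C\to C$ be nonexpansive. Let $D\subset C$ be nonempty, with $Z_l(a,b)\subset D$ for all $a,b\in D$ and all $l$, and with $T_i(D)\subset\overline D$ for all $i$. Suppose that $x\in D$, that $\{p_n\}\subset C\cap B(x,r)$, and that $\|p_n-T_ip_n\|\to0$ for each $i$. Then $\Gamma\cap\overline D\cap B(x,2r)\ne\emptyset$.*

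*Proof.* Put $\tau(z)=\lim_{\mathcal U}\|p_n-z\|$. This function is $1$-Lipschitz and has bounded sublevel sets. Let $\{a_j\}\subset D$ be a minimizing sequence for $\tau$ on $D$.

Given $\varepsilon>0$, choose an integer $l\ge1/\varepsilon$ that bounds all $\|a_j\|$ and $\|p_n\|$. Suppose that $\|a_i-a_j\|\ge\varepsilon$. Since $Z_l(a_i,a_j)$ is finite, one of its points $z$ realizes (2.1) at $p=p_n$ for all $n$ in some member of $\mathcal U$. Hence

$$\inf_D\tau\le\tau(z)\le\max\{\tau(a_i),\tau(a_j)\}-\frac1{k(1/l,l)}.$$

This is impossible for large $i,j$. Thus every minimizing sequence is Cauchy, and $\tau$ has a minimizer $\omega$ on $\overline D$. Interlacing two minimizing sequences shows that the minimizer is unique.

Now $T_i\omega\in\overline D$ and

$$\tau(T_i\omega)=\lim_{\mathcal U}\|T_ip_n-T_i\omega\|\le\tau(\omega).$$

Therefore $\omega\in\Gamma$. Finally, $\|\omega-x\|\le\tau(\omega)+\tau(x)\le2\tau(x)\le2r$. □

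We can now prove the first characterization.

**Theorem 3.4.** *Let $C$ be a closed convex subset of a Banach space, and let $u\in C$. The following are equivalent.*

*(i) $C$ has property (L).*

*(ii) For all $\varepsilon,R>0$, there is an $(\varepsilon,R)$-method on $C$.*

*(iii) There are numbers $N_n\in\mathbb N$ and $\delta_n>0$, and a method whose $n$th stage makes at most $N_n$ evaluations of precision $\delta_n$ and outputs $x_n$, with the following property. For every consistent sequence of nonexpansive mappings $T_i:C\to C$, the sequence $\{x_n\}$ converges strongly to a point of $\Gamma$, and*

$$\max_{i\le n}\|x_n-T_ix_n\|\le\frac1n\quad\text{whenever }2^n>\operatorname{dist}(u,\Gamma). \tag{3.1}$$

*(iv) There is a method on $C_{\mathcal U}$, using exact evaluations, whose outputs converge weakly to a common fixed point for every consistent pair of nonexpansive self-mappings of $C_{\mathcal U}$.*

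*Proof.* **First, we prove (i)⇒(iii).** Put $D_0=\{u\}$. Stage $n\ge1$ has three parts.

(a) Evaluate $T_1,\dots,T_n$ at every point of $D_{n-1}$ with precision $1/n$. Form $D_n$ by adding to $D_{n-1}$ these answers and all sets $Z_l(a,b)$ with $a,b\in D_{n-1}$ and $l\le n$. List the points in order of first appearance.

(b) Test every pair $(x,j)$ with $x\in D_n\cap B(u,10\cdot2^n)$ and $j\in\mathbb Z$, $|j|\le n$. The test is the search of Lemma 3.2 with input $x$ and

$$r=2^{-j},\qquad\varepsilon=1/n,\qquad m=n,\qquad R=\|u\|+12\cdot2^n+1.$$

If the search fails, the pair is *rejected*, and it stays rejected at all later stages.

(c) Let $j_0$ be the largest integer in $[-n,0]$ for which $(u,j_0)$ is not rejected. If there is none, output $x_n=u$. Otherwise put $y_{j_0}=u$. Given $y_j$ with $j<n$, let $y_{j+1}$ be the first $y\in D_n$ such that $\|y-y_j\|\le5\cdot2^{-j}$ and $(y,j+1)$ is not rejected. Stop when $j=n$ or when there is no such point. All points of this chain lie in $B(u,10\cdot2^n)$, so the last pair $(y_j,j)$ was tested successfully in (b). Output the point $x_n$ returned by that test.

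The size of $D_n$ has a bound independent of the mappings and the answers. Hence $N_n$ and $\delta_n$ can be fixed in advance. If $2^n>\operatorname{dist}(u,\Gamma)$, then $(u,-n)$ is not rejected, and (3.1) follows.

It remains to prove convergence. The set $D=\bigcup D_n$ satisfies the hypotheses of Lemma 3.3. Every pair in $D\times\mathbb Z$ is tested at all sufficiently late stages. Call it *good* if it is never rejected. By Lemma 3.2, $(x,j)$ is good if $\Gamma$ meets $B(x,2^{-j})$.

Conversely, suppose that $(x,j)$ is good. Its tests produce a sequence in $B(x,2\cdot2^{-j})$ whose residuals tend to zero for every $T_i$. Lemma 3.3 gives $\omega\in\Gamma\cap\overline D$ with $\|\omega-x\|\le4\cdot2^{-j}$. Choose $y\in D$ with $\|y-\omega\|\le2^{-j-1}$. Then

$$(y,j+1)\text{ is good}\quad\text{and}\quad\|y-x\|\le5\cdot2^{-j}. \tag{3.2}$$

Let $j^*$ be the largest $j\le0$ for which $(u,j)$ is good, and put $y^*_{j^*}=u$. Recursively, let $y^*_{j+1}$ be the first $y\in D$ satisfying (3.2) with $x=y_j^*$.

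At all sufficiently late stages, $j_0=j^*$. Suppose that the chain has $y_j=y_j^*$ at all sufficiently late stages. Only finitely many points precede $y^*_{j+1}$ in the list. For each of them that lies within $5\cdot2^{-j}$ of $y_j^*$, the pair with second entry $j+1$ is eventually rejected. Thus eventually $y_{j+1}=y^*_{j+1}$.

By induction, for each $j\ge j^*$ and all large $n$,

$$\|x_n-y_j^*\|\le\sum_{t\ge j}5\cdot2^{-t}+2\cdot2^{-j}=12\cdot2^{-j}.$$

So $\{x_n\}$ is Cauchy. Its limit belongs to $\Gamma$ by (3.1).

**Second, we prove (iii)⇒(ii).** Put $T_i=T_2$ for $i>2$. Run $n$ stages with precision $\min_{l\le n}\delta_l$, where $n\ge\max\{2,1/\varepsilon\}$ and $2^n>\|u\|+R$.

**Third, we prove (ii)⇒(i).** We show that an $(\varepsilon/4,R)$-method of cost $N$ and precision $\delta$ yields (2.1) with

$$k=\max\{N+1,\lceil1/\delta\rceil,\lceil8/\varepsilon\rceil\}. \tag{3.3}$$

Let $a,b\in C$ with $\|a-b\|\ge\varepsilon$. Run the method, answering $a$ to every evaluation of $T_1$ and $b$ to every evaluation of $T_2$. Let $Z$ consist of the queried points and the output $x$. Then $|Z|\le k$.

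Suppose that (2.1) fails at some $p\in C\cap B(0,R)$. Put $T_1=S_{p,a}$ and $T_2=S_{p,b}$. By Lemma 3.1, both mappings fix $p$, and

$$\|T_1z-a\|\le1/k,\qquad\|T_2z-b\|\le1/k,\qquad\forall z\in Z.$$

Our answers were therefore admissible for this pair. It follows that $\|x-a\|$ and $\|x-b\|$ are at most $\varepsilon/4+1/k\le3\varepsilon/8$. This contradicts $\|a-b\|\ge\varepsilon$.

**Fourth, we prove (i)⇒(iv).** By the first part, it suffices to show that $C_{\mathcal U}$ has property (L). Let $a=(a_n)$ and $b=(b_n)$ belong to $C_{\mathcal U}\cap B(0,R)$, with $\|a-b\|\ge\varepsilon$. Put $k=k(\varepsilon/2,R+1)$.

For all $n$ in some member of $\mathcal U$, Definition 2.2 gives points $z_n^1,\dots,z_n^k\in C$ for the pair $a_n,b_n$. A point of norm greater than $3(R+1)$ never realizes (2.1), so we may replace it by $a_n$. We obtain points $z^j=(z_n^j)\in C_{\mathcal U}$. For $p=(p_n)\in C_{\mathcal U}\cap B(0,R)$, one index $j$ realizes (2.1) for all $n$ in some member of $\mathcal U$. Passing to the limit gives (2.1) in $C_{\mathcal U}$.

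**Finally, we prove (iv)⇒(i).** Suppose that (L) fails for some $\varepsilon,R$. For each $k$, choose $a_k,b_k\in C\cap B(0,R)$ with $\|a_k-b_k\|\ge\varepsilon$ for which no set of at most $k$ points satisfies (2.1). Then $a=(a_k)$ and $b=(b_k)$ are distinct points of $C_{\mathcal U}$.

Run the method of (iv) with the constant answers $a$ and $b$. Let $z^1,z^2,\dots\in C_{\mathcal U}$ be a sequence containing all queried points, and also the weak limit of the outputs if it exists. Write $z^j=(z_k^j)$ with $z_k^j\in C$. For each $k$, there is $p_k\in C\cap B(0,R)$ with

$$\min_{j\le k}\|p_k-z_k^j\|>\max\{\|p_k-a_k\|,\|p_k-b_k\|\}-\frac1k.$$

Thus $p=(p_k)$ satisfies $\|p-z^j\|\ge\max\{\|p-a\|,\|p-b\|\}$ for every $j$. By Lemma 3.1, $S_{p,a}z^j=a$ and $S_{p,b}z^j=b$ for every $j$.

The run is therefore an exact run on a consistent pair. Its outputs converge weakly to a common fixed point, which is one of the $z^j$. Then $a=z^j=b$, a contradiction. □

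We next show that property (L) restricts the isomorphic type of a space.

**Lemma 3.5.** *Let $c>0$. Suppose that for every $\eta\in(0,1)$ there are $y_1,\dots,y_n,v\in X$ such that $P=\sum s_iy_i$, with independent uniform signs $s_i$, satisfies*

*(i) $\mathbb E\|P\|=1$ and $\|v\|\ge c$;*

*(ii) $\|P\pm v\|\le(1+\eta)\|P\|$ for every choice of signs;*

*(iii) $\|\sum t_iy_i\|\le\eta$ whenever $\sum t_i^2\le1$.*

*Then the condition of Definition 2.2 fails for $C=X$, $\varepsilon=2c$ and $R=2$.*

*Proof.* Given $k$, choose $\eta$ with $2(k+1)\eta<1$ and $4\sqrt\eta<1/k$. Put $a=v$ and $b=-v$. By (i) and (ii), $\|v\|\le2$.

Since $P$ is symmetric, $\mathbb E\|P-z\|\ge\mathbb E\|P\|=1$ for every $z\in X$. By Lemma 2.7 and Chebyshev's inequality, each of the events

$$\|P-z\|\le1-\sqrt\eta,\qquad\|P\|\ge1+\sqrt\eta$$

has probability at most $2\eta$. Hence, for any $Z\subset X$ with $|Z|\le k$, some value $p$ of $P$ satisfies $\|p\|<1+\sqrt\eta$ and $\operatorname{dist}(p,Z)>1-\sqrt\eta$. For this $p$,

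$$\max\|p\pm v\|-\operatorname{dist}(p,Z)\le(1+\eta)(1+\sqrt\eta)-(1-\sqrt\eta)\le4\sqrt\eta<\frac1k.\qquad□$$

**Theorem 3.6.** *If a Banach space $X$ is not superreflexive, then there is no $(R/32,R)$-method on $X$, for any $R>0$, any cost, and any positive precision. Consequently, a Banach space is superreflexive if and only if it has an equivalent norm under which the whole space satisfies the conditions of Theorem 3.4.*

*Proof.* Let $E$ and $\{e_i\}$ be the space and the basis of Lemma 2.4. Put $u_i=e_{2i-1}-e_{2i}$ and $\varphi(n)=\|u_1+\dots+u_n\|$.

By Lemma 2.4(ii), deleting terms from $\sum t_iu_i$ does not increase its norm. In particular, $\varphi$ is nondecreasing. Separating positive from negative coefficients and using convexity, we obtain

$$\|u_1\|\max_i|t_i|\le\Big\|\sum_{i\le n}t_iu_i\Big\|\le2\varphi(n)\max_i|t_i|,\qquad\Big\|\sum_{i\le n}s_iu_i\Big\|\ge\frac{\varphi(n)}2 \tag{3.4}$$

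for all real $t_i$ and all signs $s_i$.

First, we may assume that $\varphi(n)\to\infty$. Otherwise, (3.4) shows that $E$ contains an isomorphic copy of $c_0$. Since $\ell_1^n$ embeds isometrically in $\ell_\infty^{2^n}$, Lemma 2.5 shows that $\ell_1$ is finitely representable in $X$. We then replace $E$ by $\ell_1$, whose unit vector basis has the properties of Lemma 2.4 and gives $\varphi(n)=2n$.

Second, for $i\le n$, define

$$y_i=\tfrac12(e_{4i-3}+e_{4i-2}-e_{4i-1}-e_{4i}),\qquad w_i=\tfrac12(u_{2i-1}+u_{2i}),\qquad v=\sum_{i\le n}w_i.$$

By Lemma 2.4(i) and (iii), $\|\sum t_iy_i\|=\|\sum t_iu_i\|$ for all real $t_i$. Moreover,

$$y_i+w_i=e_{4i-3}-e_{4i},\qquad y_i-w_i=e_{4i-2}-e_{4i-1}.$$

So $s_iy_i\pm w_i$ has the form $s_i(e_\alpha-e_\beta)$ with $4i-3\le\alpha<\beta\le4i$. For $P=\sum s_iy_i$, Lemma 2.4(i) and (3.4) give

$$\|P\pm v\|=\|P\|\in\Big[\frac{\varphi(n)}2,2\varphi(n)\Big],\qquad\|v\|=\frac{\varphi(2n)}2\ge\frac{\varphi(n)}2. \tag{3.5}$$

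Third, let $\sum t_i^2\le1$ and put $\theta=\varphi(n)^{-1/2}$. The numbers $|t_i|$ that exceed $\theta$ have sum at most $1/\theta$. Applying (3.4) to the remaining coefficients, we get

$$\Big\|\sum t_iy_i\Big\|\le\frac{\|u_1\|}\theta+2\theta\varphi(n)=(\|u_1\|+2)\sqrt{\varphi(n)}. \tag{3.6}$$

Finally, let $\eta\in(0,1)$. Map the span of $e_1,\dots,e_{4n}$ into $X$ by a linear $J$ with $\|y\|\le\|Jy\|\le(1+\eta)\|y\|$. Put $\mu=\mathbb E\|JP\|$, so that $\varphi(n)/2\le\mu\le4\varphi(n)$. By (3.5) and (3.6), for large $n$ the vectors $Jy_i/\mu$ and $Jv/\mu$ satisfy the hypotheses of Lemma 3.5 with $c=1/8$.

Thus the condition of Definition 2.2 fails for $\varepsilon=1/4$ and $R=2$. By (3.3), there is no $(1/16,2)$-method on $X$. Scaling gives the assertion for every $R$.

Superreflexivity is invariant under renorming, and uniformly convex spaces have property (L). The last statement therefore follows from Lemma 2.6. □

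Convergence theorems are usually stated for all closed convex subsets of a space. We now characterize the spaces for which the bounds can be taken uniformly over these subsets.

**Lemma 3.7.** *If $X$ fails property (U), then there are $v\ne0$ and $p_1,p_2,\dots$ in $X_{\mathcal U}$, and functionals $f_j$ of norm one on $X_{\mathcal U}$, such that*

$$\|p_j\pm v\|\le1,\qquad f_j(p_j)=1,\qquad f_j(v)=0,\qquad f_j(p_i)\le0\quad(i<j). \tag{3.7}$$

*Proof.* For some $\varepsilon>0$ and every $n$, choose $v_n,p_{n,1},\dots,p_{n,n}$ violating Definition 2.3. These vectors lie in the unit ball. Put $v=(v_n)$ and $p_j=(p_{n,j})_n$, where $p_{n,j}=0$ for $n<j$. Then $\|v\|\ge\varepsilon$, $\|p_j\pm v\|\le1$, and

$$\operatorname{dist}(p_j,\operatorname{co}\{0,p_1,\dots,p_{j-1}\})\ge1.$$

By the Hahn-Banach theorem, some $f_j$ of norm one satisfies $f_j(p_j-z)\ge1$ for all $z$ in this convex hull. Together with $\|p_j\pm v\|\le1$, this gives (3.7). □

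**Theorem 3.8.** *For a Banach space $X$, the following are equivalent.*

*(i) $X$ has property (U).*

*(ii) For all $\varepsilon,R>0$, there are $N$ and $\delta>0$ such that every closed convex subset of $X$ admits an $(\varepsilon,R)$-method of cost $N$ and precision $\delta$.*

*(iii) Every closed convex subset of every Banach space finitely representable in $X$ admits a strongly convergent method as in Theorem 3.4(iii).*

*(iv) Every closed convex subset of every Banach space finitely representable in $X$ admits a method with exact evaluations which converges weakly to a common fixed point for all consistent pairs of nonexpansive self-mappings.*

*Proof.* **First, we show that (i) implies (L) for every closed convex $C\subset X$, with $k(\varepsilon,R)$ independent of $C$.** Put $n=n(\varepsilon/(4R))$ and $\gamma=\varepsilon/(4n)$. Given $a,b$ as in Definition 2.2, let $o=(a+b)/2$ and $r(p)=\max\{\|p-a\|,\|p-b\|\}$.

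For as long as possible, choose $p_j\in C\cap B(0,R)$ such that

$$\operatorname{dist}(p_j,K_{j-1})>r(p_j)-\gamma,\qquad K_{j-1}=\operatorname{co}\{o,p_1,\dots,p_{j-1}\}.$$

Suppose that $n$ points can be chosen. Put $\hat p_j=(p_j-o)/r(p_j)$ and $v=(a-b)/(4R)$. Since $r(p_j)\le2R$, convexity gives $\|\hat p_j\pm v\|\le1$.

Choose $f_j$ of norm one with $f_j(p_j-z)>r(p_j)-\gamma$ for all $z\in K_{j-1}$. Since $\|p_j-o\|\le r(p_j)$ and $r\ge\varepsilon/2$, we obtain

$$f_j(\hat p_j)>1-\frac1{2n},\qquad f_j(\hat p_i)<\frac1{2n}\quad(i<j).$$

This contradicts (U). Hence, for some $j<n$, we have $\operatorname{dist}(p,K_j)\le r(p)-\gamma$ for all $p\in C\cap B(0,R)$. The set $K_j\subset C$ has a $\gamma/2$-net whose size is bounded in terms of $n$, $R$ and $\gamma$. This net serves as $Z$.

**Second, we derive (ii), (iii) and (iv) from (i).** If $C$ meets $B(0,R)$, apply Lemma 3.2 with a starting point in $C\cap B(0,R)$, with $r=2R$ and $m=2$, and with $5R+1$ in place of $R$. Otherwise, (ii) is vacuous for $C$. This proves (ii).

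Property (U) involves finitely many vectors at a time. Letting the distortion tend to one shows that it passes to every space finitely representable in $X$, with $n(\varepsilon/2)$ in place of $n(\varepsilon)$. Thus (iii) follows from the first part and Theorem 3.4. Clearly (iii) implies (iv).

For the rest of the proof, suppose that (U) fails, and take $v,p_j,f_j$ from Lemma 3.7.

**Third, we show that (iv) fails.** Let $K\subset X_{\mathcal U}$ be the closed convex hull of $\pm v,p_1,p_2,\dots$. By (3.7), $\limsup_jf_j(z)\le0$ for every $z\in K$. So $\liminf_j\operatorname{dist}(p_j,Z)\ge1$ for every finite $Z\subset K$, whereas $\|p_j\pm v\|\le1$. Therefore $K$ fails (L). By Theorem 3.4, the set $K_{\mathcal U}\subset(X_{\mathcal U})_{\mathcal U}$ violates (iv).

**Finally, we show that (ii) fails.** Suppose that it holds. By Theorem 3.6, $X_{\mathcal U}$ is reflexive. By (3.3), one constant $k=k(\|v\|,2)$ works in Definition 2.2 for all closed convex subsets of $X$.

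Pass to a subsequence along which $p_j\rightharpoonup w$ and $f_j\rightharpoonup f$. From (3.7), $f(p_i)\le0$ for each $i$, and hence $f(w)\le0$. Put $\eta=1/(8k)$ and $m=8k^2$. For all large $j$, we have $\lim_if_j(p_i)=f_j(w)<\eta$. We can therefore select $m$ indices successively, and relabel them $1,\dots,m$, so that

$$f_j(p_i)\le\eta\qquad\text{for all }i\ne j.$$

Let $K'=\operatorname{co}\{\pm v,p_1,\dots,p_m\}$. Map its span into $X$ by a linear $J$ with $\|y\|\le\|Jy\|\le(1+\frac1{2k})\|y\|$. Apply (2.1) in $JK'$ to the pair $\pm Jv$, and pull the resulting set back. We obtain $Z\subset K'$ with $|Z|\le k$ and

$$\operatorname{dist}(p_j,Z)\le1-\frac1{2k},\qquad j=1,\dots,m.$$

Write each $z\in Z$ as $\sum_it_i(z)p_i+s(z)v$, with $t_i(z)\ge0$ and $\sum_it_i(z)\le1$. Some $j$ satisfies $\sum_{z\in Z}t_j(z)\le k/m$. For this $j$ and all $z\in Z$,

$$\|p_j-z\|\ge1-f_j(z)\ge1-\frac km-\eta=1-\frac1{4k},$$

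a contradiction. □

**Remark 3.9.** (i) The method of Theorem 3.4 establishes solvability. Its search tree can be exponentially large, and we make no claim of practical efficiency. Since $\Gamma$ may be nonconvex, we also do not describe its limit by a variational inequality, as is done in [5].

(ii) The nonexistence statements in Theorems 3.4(ii), 3.6 and 3.8(ii) use positive precision and an a priori bound on the cost. They do not exclude exact methods, or convergence without a rate, in one particular space. Parts (iv) of Theorems 3.4 and 3.8 remove both restrictions after passing to ultrapowers. Example 5.2 treats exact evaluations in some classical spaces.

## 4. Applications

We first obtain spaces with property (L) which need not be strictly convex or smooth.

**Proposition 4.1.** *Let $1\le q<\infty$. If $C_i\subset X_i$ has property (L) for $i=1,\dots,m$, then so does $C_1\times\dots\times C_m$ in the $\ell_q$-sum of the spaces $X_i$.*

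*Proof.* Let $a,b$ be as in Definition 2.2, and choose $l$ with $\|a^l-b^l\|\ge\varepsilon/m$. Let $k=k(\varepsilon/m,R)$ and $Z'$ be given by (L) in $C_l$ for the pair $a^l,b^l$. Let $Z$ consist of the points whose $l$th component lies in $Z'\cup\{a^l,b^l\}$ and whose other components are $(a^i+b^i)/2$.

For $p$ in the product with $\|p\|\le R$, put $\mu_i=(\|p^i-a^i\|+\|p^i-b^i\|)/2$ and $r=\max\{\|p-a\|,\|p-b\|\}$. Then $\sum\mu_i^q\le r^q$.

The distance from $p^l$ to $Z'\cup\{a^l,b^l\}$ is at most the smaller of $\|p^l-a^l\|$ and $\|p^l-b^l\|$. It is also at most the larger minus $1/k$. Hence it is at most $\mu_l-1/(2k)$, and $\operatorname{dist}(p,Z)^q\le r^q-(2k)^{-q}$. Since $r\le2R$,

$$\operatorname{dist}(p,Z)\le r-\frac{(2k)^{-q}}{q(2R)^{q-1}}.\qquad□$$

The resolvent $(I+A)^{-1}$ of an $m$-accretive operator $A$ in $X$ is a nonexpansive self-mapping of $X$ with fixed point set $A^{-1}0$. Theorem 3.4 therefore applies to common solution problems of the kind studied in [5].

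**Corollary 4.2.** *Let $X$ have property (L); for instance, let $X$ be a finite $\ell_q$-sum, $1\le q<\infty$, of uniformly convex or finite dimensional spaces. Let $T_i:X\to X$ be nonexpansive and $A_i$ be $m$-accretive for $i\in\mathbb N$. Suppose that $\bigcap_i(F(T_i)\cap A_i^{-1}0)\ne\emptyset$. Then the method of Theorem 3.4(iii), applied to $T_1,(I+A_1)^{-1},T_2,(I+A_2)^{-1},\dots$, converges strongly to a point of this set.*

For infinite sums of copies of one space, nothing beyond uniform convexity is possible.

**Theorem 4.3.** *Let $Y$ be a Banach space and let $1<q<\infty$. Then $\ell_q(Y)$ has property (L) if and only if $Y$ is uniformly convex.*

*Proof.* If $Y$ is uniformly convex, then so is $\ell_q(Y)$ by [7]. Otherwise, there is $c>0$ such that, for every $\eta>0$, some $y,w\in Y$ satisfy $\|y\|=1$, $\|w\|\ge c$, and $\|y\pm w\|\le1+\eta$.

Let $y_i$ have the single nonzero entry $n^{-1/q}y$ in position $i$. Let $v$ have the entry $n^{-1/q}w$ in positions $1,\dots,n$, and zero elsewhere. Conditions (i) and (ii) of Lemma 3.5 hold. If $\sum t_i^2\le1$, then $\|\sum t_iy_i\|\le n^{-\min\{1/q,1/2\}}$, so condition (iii) holds for large $n$. □

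Next, let $N_X(\varepsilon)$ be the least $N$ for which Theorem 3.8(ii) holds with $R=1$ and some $\delta>0$. Put $N_X(\varepsilon)=\infty$ if there is no such $N$.

**Theorem 4.4.** *Let $2\le q<\infty$.*

*(i) If $\delta_X(t)\ge ct^q$ for some $c>0$, then $N_X(\varepsilon)=O(\varepsilon^{-q})$ as $\varepsilon\to0$.*

*(ii) If $\ell_q$ is finitely representable in $X$, then $N_X(\varepsilon)+1\ge\frac18(5\varepsilon)^{-q}$.*

*In particular, if $X$ is an infinite dimensional $L_r$ space with $1<r<\infty$, then $N_X(\varepsilon)$ has order $\varepsilon^{-\max\{r,2\}}$ as $\varepsilon\to0$.*

*Proof.* (i) Start at a point $x\in C\cap B(0,1)$, and use precision $\delta=\min\{\varepsilon/4,2c(\varepsilon/8)^q\}$. Evaluate both mappings at $x$. Stop if both answers lie within $\varepsilon/2$ of $x$. Otherwise replace $x$ by $(x+y)/2$, where $y$ is an answer with $\|y-x\|>\varepsilon/2$, and repeat.

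Let $p$ be a common fixed point with $d=\|x-p\|\le2$. The mapping $T_i$ that produced $y$ satisfies $\|T_ix-x\|\ge\varepsilon/4$. Thus

$$\Big\|\frac{x+y}2-p\Big\|\le d-cd\Big(\frac\varepsilon{4d}\Big)^q+\frac\delta2\le d-c\Big(\frac\varepsilon8\Big)^q.$$

So there are at most $2c^{-1}(8/\varepsilon)^q$ replacements.

(ii) Suppose that $N$ and $\delta$ work for all closed convex subsets of $X$. We may assume that exactly $N$ evaluations are made. Regard the output as query number $m=N+1$. Put

$$\kappa^q=\frac1{8m},\qquad\theta^q=1-2\kappa^q,\qquad\delta'=\min\Big\{\frac\delta2,\frac1{20}\Big\},\qquad\pi=(\kappa\theta^{t-1})_{t=1}^{2m}.$$

Take an integer $d>2m+m(2m/\delta')^q$. Let $K$ be the unit ball of $\ell_q^{d+1}$, with basis $e_0,\dots,e_d$. Embed this space in $X$ so that $\|x\|_q\le\|x\|\le(1-\kappa^q)^{-1/q}\|x\|_q$, and consider the method on $K$.

For distinct $j_1,\dots,j_{2m}\in\{1,\dots,d\}$, put $Qx=(x_{j_t})_{t\le2m}$ and

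$$\Phi_\pm(\xi)=\kappa e_{j_1}+\theta\sum_{t<2m}\xi_te_{j_{t+1}}\pm\kappa\min\{1,\|\xi-\pi\|_q\}e_0,\qquad T_\pm=\Phi_\pm Q.$$

Since $2\kappa^q+\theta^q=1$, the mappings $T_\pm$ send $K$ into $K$. Their Lipschitz constants in $\ell_q$ are at most $(1-\kappa^q)^{1/q}$, so they are nonexpansive in $X$. Both fix $p=\sum\pi_te_{j_t}$. Moreover, $\|p\|_q^q\le1/2$, which gives $\|p\|\le1$.

We choose the indices during the run. Choose $j_t$ just after query number $\min\{t,m\}$, so that the $j_t$th coordinate of every query so far has modulus at most $\delta'/(2m)$. This is possible because a point of $K$ has at most $(2m/\delta')^q$ larger coordinates.

Answer the $s$th query $x$ by $\Phi_\pm(x_{j_1},\dots,x_{j_{s-1}},0,\dots,0)$. This point lies in $K$ and involves only $j_1,\dots,j_s$. Its distance in $X$ from $T_\pm x$ is at most $2\delta'\le\delta$, so the answer is admissible.

Since $\pi_t^q\ge\kappa^q/2$ for $t\le2m$, the output $x$ satisfies

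$$\|Qx-\pi\|_q\ge\Big(\sum_{t=m}^{2m}\pi_t^q\Big)^{1/q}-\delta'\ge16^{-1/q}-\frac1{20}\ge\frac15.$$

Thus $2\varepsilon\ge\|T_+x-T_-x\|\ge2\kappa/5$, which proves (ii).

Finally, let $X$ be an infinite dimensional $L_r$ space and put $q=\max\{r,2\}$. Then $\delta_X(t)\ge ct^q$ for some $c>0$. The space contains $\ell_r$ isometrically, and $\ell_2$ is finitely representable in it by Dvoretzky's theorem; see [2]. Hence both (i) and (ii) apply. □

We now return to (1.1), with fixed weights $0<\lambda_i\le\bar\lambda<1$. For $p\in\Gamma$, we have $\|U_{n+1,k}x-U_{n,k}x\|\le2\bar\lambda^{\,n-k+2}\|x-p\|$. So the limits $U_kx=\lim_nU_{n,k}x$ exist in every Banach space.

Call the reduction to $W$ *uniformly stable* on $X$ if, for all $i$ and $\varepsilon>0$, there is $\eta>0$ with the following property. For every sequence of nonexpansive self-mappings of $X$ and every $x$ with $\Gamma\cap B(x,1)\ne\emptyset$, the inequality $\|x-Wx\|\le\eta$ implies $\|x-T_ix\|\le\varepsilon$.

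**Proposition 4.5.** *The reduction to $W$ is uniformly stable on $X$ if and only if $X$ is uniformly convex.*

*Proof.* Sufficiency is the usual argument; compare [12, 20]. Let $p\in\Gamma\cap B(x,1)$. Put $g_k=\|x-p\|-\|U_kx-p\|\ge0$ and $a_k=\|x-T_kU_{k+1}x\|$. Then

$$\|x-Wx\|\ge g_1,\qquad g_k\ge\lambda_kg_{k+1},\qquad g_k\ge\min\{\lambda_k,1-\lambda_k\}\,a_k\delta_X(a_k).$$

For each fixed $k$, these inequalities make $a_k$ uniformly small when $\|x-Wx\|$ is small. It remains to note that $\|x-T_ix\|\le a_i+a_{i+1}$.

If $X$ is not uniformly convex, there is $\varepsilon>0$ such that, for every $\eta>0$, some unit vectors $y_1,y_2$ satisfy $\|y_1-y_2\|>\varepsilon$ and $\|y_1+y_2\|\ge2-\eta$. Every point of $[y_1,y_2]$ then has norm at least $1-\eta$. Put $T_ix=\|x\|y_i$ for $i=1,2$, and $T_i=I$ for $i>2$. Then $0\in\Gamma$ and $\|y_1-Wy_1\|\le\eta$, but $\|y_1-T_2y_1\|>\varepsilon$. □

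## 5. Examples

**Example 5.1.** Let $H$ be a Hilbert space, and let $X=H\times H$ with the norm $\|x^1\|+\|x^2\|$. We show that $X$ has property (U). Thus Theorem 3.8 applies to all its closed convex subsets, although $X$ is neither strictly convex nor smooth when $H\neq\{0\}$.

Suppose that (U) fails, and take $v,p_j,f_j$ as in (3.7). The ultrapower of $X$ is the $\ell_1$-sum of two Hilbert spaces, so $f_j=(f_j^1,f_j^2)$ with $\|f_j^l\|\le1$. Since $f_j$ attains its norm at $p_j$ and at $p_j\pm v$, we have

$$p_j^l=\|p_j^l\|f_j^l,\qquad p_j^l\pm v^l=\|p_j^l\pm v^l\|f_j^l,\qquad l=1,2. \tag{5.1}$$

Pass to a subsequence with $f_j^l\rightharpoonup g^l$ and $\|p_j^l\|\to\rho_l$. Letting $j\to\infty$ and then $i\to\infty$ in $f_j(p_i)\le0$ gives $\sum_l\rho_l\|g^l\|^2\le0$. Hence $p_j\rightharpoonup0$.

Now choose $l$ with $v^l\ne0$. By (5.1), $p_j^l=t_jv^l$ with $|t_j|\ge1$. This contradicts $p_j\rightharpoonup0$.

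**Example 5.2.** Suppose that $v\ne0$ and that, for every finite $Z\subset X$, some $p\in X$ satisfies

$$\|p\pm v\|\le1\le\operatorname{dist}(p,Z). \tag{5.2}$$

Run any method of bounded cost with the constant answers $v$ and $-v$. Let $Z$ consist of its queries and its output. By Lemma 3.1, the mappings $S_{p,v}$ and $S_{p,-v}$ take exactly these values on $Z$, and they fix $p\in B(0,1)$. One of the residuals of the output is therefore at least $\|v\|$. So no bounded number of *exact* evaluations guarantees smaller residuals.

Condition (5.2) holds in each of the following spaces.

(i) Let $X=Y_1\times Y_2$ with the maximum norm, where $Y_1$ is infinite dimensional and $Y_2\ne\{0\}$. This includes $c_0$, $\ell_\infty$, and $H\times H$ for infinite dimensional $H$. Take $v=(0,w)$ with $\|w\|=1$. Take $p=(y,0)$, where $y$ is a unit vector at distance one from the span of the first components of $Z$.

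(ii) Let $X=L_1[0,1]$ and $v\equiv1$. Lyapunov's convexity theorem gives a function $p$ with values $\pm1$ such that $\int p=0$ and $\int pz=0$ for all $z\in Z$. Then $\|p\pm v\|=1$ and $\|p-z\|\ge\int p(p-z)=1$.

(iii) Let $Y$ be any infinite dimensional Banach space, let $v\ne0$, and let $X$ be $Y$ with the new unit ball $B(0,1)+[-v,v]$. In the original norm, choose a unit vector $p$ and a functional $f$ of norm one such that $f(p)=1$ and $f$ vanishes on $Z\cup\{v\}$. Then $p\pm v$ belong to the new ball, and $f$ still has norm one. This gives (5.2).

The two norms in (iii) differ by a factor of at most $1+\|v\|$. Hence an arbitrarily small change of the norm of an infinite dimensional Hilbert space can destroy every a priori bound on the cost of small residuals for two mappings. The $O(1/\varepsilon)$ bound for one mapping is unaffected.
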